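\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}_{p0}}

\begin{document}

\title{Attainable limits of invariant Bayes factors for linear models with proportionally many regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the number of regressors $p$ of a normal linear model is proportional to the sample size $n$, Bayes factors $B_{p0}$ against the intercept only model are often ranked by their inconsistency sets, which are computed one prior at a time.

For $n/p\to r\in(1,\infty)$ we determine all the finite limits that $n^{-1}\log B_{p0}$ can have as a function of the distance to the null. The intercept and the variance receive the reference prior, the standardized coefficients receive an arbitrary proper prior, and limits are taken outside a vanishing fraction of the directions of the true coefficients. Arbitrary priors, spherical priors and mixtures of $g$-priors give three strictly nested classes of limits.

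In this setting each exponential rate of convergence under the null admits a uniformly best limit and a smallest inconsistency threshold. An explicit prior attains them, and no mixture of $g$-priors does. At its own null rate the intrinsic Bayes factor is optimal among those mixtures, and the best possible reduction of its threshold is by a factor that tends to $1$ as $r\to1$ and to $4$ as $r\to\infty$.

We also give a companion bound that holds for every finite $n$ and $p\le n-2$.
\end{abstract}

\section{Introduction}

A Bayes factor that compares a normal regression model $M_p$ with the intercept only model $M_0$ may keep choosing $M_0$ when $M_p$ is true, if the number of regressors $p$ is proportional to the sample size $n$. For the usual priors this happens on a set of points $(r,\delta)$, where $r$ is the limit of $n/p$ and $\delta$ is the limit of a pseudo-distance between the sampling model and $M_0$.

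The phenomenon goes back to \citet{Stone}. The inconsistency set for the intrinsic priors of \citet{BP} was found by \citet{MGC10}, and sets for other priors were given by \citet{BGM}, \citet{WS}, \citet{MGC15}, \citet{WM} and \citet{PB}. Recently \citet{MST} compared the sets of five Bayes factors and, on this basis, recommended the intrinsic Bayes factor $B^{IP}_{p0}$.

On the other hand, \citet{BGM} and \citet{Wang} showed in the analysis of variance that suitable mixtures of normal priors have no inconsistency set. Priors that avoid the null are known to accumulate evidence for it faster \citep{JR,DGSJ}, and priors concentrated on one value of the noncentrality parameter appear in the uniformly most powerful Bayesian tests of \citet{Johnson} and \citet{NJ}. To our knowledge, it has not been determined which asymptotic behaviors a Bayes factor can have when $p$ is proportional to $n$, nor how far $B^{IP}_{p0}$ is from the best one.

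In this paper we answer both questions for the invariant priors, which combine the reference prior for the intercept and the variance with any proper prior for the standardized coefficients. The latter may depend on $n$ and on the design, and may be sparse, discrete or asymmetric. Every Bayes factor in \citet{MST} is of this type. Since such a prior can favor some directions of the coefficient vector, our limits refer to all but a vanishing fraction of the directions. For spherical priors there are no exceptions.

Theorem \ref{T1} gives necessary and sufficient conditions for a function of $\delta$ to be the limit of $(2/n)\log B_{p0}$ when $1<r<\infty$. Necessity rests on a differential inequality that holds without any symmetry of the prior. Sufficiency uses priors on random finite subsets of spheres, a device borrowed from the random codes of \citet{Shannon} and the random energy model of \citet{Derrida}.

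Theorem \ref{T2} deduces a sharp lower bound. A Bayes factor that decays as $e^{-nc/2}$ under $M_0$ is inconsistent for all $0<\delta<\delta^*(r,c)$, an explicit threshold. Truncating the prior of the pseudo-distance attains this threshold, and also maximizes the exponential rate at every $\delta$. No mixture of $g$-priors attains it. In particular, $B^{IP}_{p0}$ can be strictly improved for every $r$ with no loss in its exponential rate under the null.

Sections \ref{S2} and \ref{S3} fix the models and the priors. Section \ref{S4} contains the asymptotic results, Section \ref{S5} a bound for finite samples, and Section \ref{S6} the conclusions. Proofs are in the appendices.

\section{The models}\label{S2}

Let $\mathbf y$ be a vector of $n$ observations and $\mathbf X$ an $n\times(p+1)$ matrix of full rank, with first column $\mathbf 1_n$, hat matrix $\mathbf H$ and $1\le p\le n-2$. We compare
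\[
M_p:\ N_n(\mathbf y\mid \mathbf X\boldsymbol\beta,\sigma^2\mathbf I_n)
\qquad\text{and}\qquad
M_0:\ N_n(\mathbf y\mid \beta_0\mathbf 1_n,\sigma^2\mathbf I_n).
\]
Take an orthonormal basis of the orthogonal complement of $\mathbf 1_n$ whose first $p$ vectors span the centered regressors. The coordinates $z$ of the centered $\mathbf y$ follow the distribution $N_{n-1}(\sigma(\theta',0')',\sigma^2\mathbf I_{n-1})$. The vector $\theta\in\mathbb R^p$ of standardized coefficients is a one-to-one linear function of $(\beta_1,\dots,\beta_p)/\sigma$. With $x=(z_1,\dots,z_p)'/|z|$, the pseudo-distance and the ratio of residual sums of squares are
\[
\delta_{p0}=\frac{\boldsymbol\beta'\mathbf X'(\mathbf H-\frac1n\mathbf 1_n\mathbf 1_n')\mathbf X\boldsymbol\beta}{n\sigma^2}=\frac{|\theta|^2}{n},
\qquad
\cB=\frac{\mathbf y'(\mathbf I_n-\mathbf H)\mathbf y}{\mathbf y'(\mathbf I_n-\frac1n\mathbf 1_n\mathbf 1_n')\mathbf y}=1-|x|^2 .
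\]
This is the normalization of \citet{MGC10}. The definition of $\delta_{p0}$ in \citet{MST} has an extra factor $1/2$, but their limits correspond to the one used here.

For $\delta\ge0$ let $P_\delta$ be the distribution of $x$ when $\theta$ is uniform on the sphere $|\theta|^2=n\delta$, so that $P_0$ is the null distribution. Under $P_\delta$ we have $x=|x|\omega$, where $\omega$ is a uniform unit vector independent of $|x|$. Further, $|x|^2/(1-|x|^2)$ is a ratio of independent $\chi^2_p(n\delta)$ and $\chi^2_{n-p-1}$ variables. Hence $|x|$ is stochastically increasing in $\delta$, and if $p/n\to t\in(0,1)$,
\begin{equation}\label{q}
\lim_{n\to\infty}|x|^2=q(\delta)=\frac{t+\delta}{1+\delta},\quad[P_\delta],
\end{equation}
where $[P_\delta]$ indicates convergence in probability. By Markov's inequality, a limit $[P_\delta]$ holds along every sequence of sampling models with $\delta_{p0}=\delta$ whose directions $\theta/|\theta|$ avoid certain sets of vanishing uniform measure.

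\section{Priors for the model parameters and Bayes factors}\label{S3}

\subsection{Invariant priors}

Under both models $(\beta_0,\sigma)$ has the reference prior $\pi^N\propto1/\sigma$, and under $M_p$ the vector $\theta$ independently has an arbitrary probability distribution $\Pi=\Pi_n$. This is the form required by the invariance criterion of \citet{Bayarri}, and from now on a \emph{prior} means such a $\Pi$. Integrating out $\beta_0$ and substituting $\xi=|z|/\sigma$ gives
\begin{equation}\label{BF}
B_{p0}(x)=\int L_\theta(x)\,\Pi(d\theta),\qquad
L_\theta(x)=e^{-|\theta|^2/2}\,G(\theta'x),\qquad G(v)=\E\,e^{v\xi},
\end{equation}
where $\xi$ has the chi distribution with $n-1$ degrees of freedom.

\subsection{Mixtures of $g$-priors and intrinsic priors}

The $g$-prior is $\Pi=N_p(0,g\mathbf I_p)$, and its Bayes factor is
\begin{equation}\label{Z}
Z_g=\frac{(1+g)^{(n-p-1)/2}}{(1+g\cB)^{(n-1)/2}}
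=\frac{(1-u)^{p/2}}{(1-u|x|^2)^{(n-1)/2}},\qquad u=\frac g{1+g}.
\end{equation}
We shall refer to four of the Bayes factors in \citet{MST}, all of which are averages of $Z_g$. The intrinsic Bayes factor $B^{IP}_{p0}$ corresponds to $g=n/\{(p+2)\sin^2\varphi\}$ with $\varphi$ uniform on $(0,\pi/2)$, and its homoscedastic version $B^{IPH}_{p0}$ to $g=2n/(p+1)$. The factor $B^B_{p0}$ of \citet{Bayarri} uses a density proportional to $(1+g)^{-3/2}$ on $g>(1+n)/(1+p)-1$. The factor $B^L_{p0}$ of \citet{Liang} uses the density $(2n)^{-1}(1+g/n)^{-3/2}$ on $g>0$.

\subsection{Spherical priors and the truncated prior}

A prior is \emph{spherical} if it is invariant under orthogonal transformations of $\theta$. It is then a mixture of uniform distributions on the spheres $|\theta|^2=n\lambda$. Expanding $G$ in powers, the Bayes factor for one such sphere is found to be
\begin{equation}\label{U}
U_\lambda=e^{-n\lambda/2}\,{}_1F_1\!\left(\frac{n-1}2;\frac p2;\frac{n\lambda(1-\cB)}2\right),
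\end{equation}
where ${}_1F_1$ is Kummer's function. We write $\widehat U_\lambda=\sup_{v\ge\lambda}U_v$.

The \emph{prior truncated at} $\lambda>0$ is the spherical prior under which $\delta_{p0}$ has density $\frac12\lambda^{1/2}v^{-3/2}$ on $v>\lambda$. Its Bayes factor is
\[
B^T_{p0}=\frac{\lambda^{1/2}}2\int_\lambda^\infty U_v\,v^{-3/2}\,dv .
\]
It imitates $B^B_{p0}$, with the truncation applied to the pseudo-distance in place of $g$.

\section{Asymptotics}\label{S4}

Throughout this section $n/p\to r\in(1,\infty)$ and $t=1/r$. A sequence of priors has \emph{evidence function} $f:[0,\infty)\to\mathbb R$ if
\[
\lim_{n\to\infty}\frac2n\log B_{p0}=f(\delta),\quad[P_\delta],\qquad\text{for every }\delta\ge0 .
\]
Thus $-f(0)$ is the exponential rate under the null. At $\delta>0$ the Bayes factor tends to infinity if $f(\delta)>0$, and is inconsistent if $f(\delta)<0$.

We say that a function $f$ has \emph{slope} $s$ if $s$ is nonnegative, locally bounded and right-continuous, and
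\[
f(\delta)=f(0)+\int_0^\delta s\;d\log q ,
\]
with $q$ as in (\ref{q}). A function has at most one slope.

For $w\ge0$ and $\tau\in[0,1)$ let $s_\tau(w)$ be the nonnegative root of $s(s+\tau)/(1+s)=w$. It is continuous and strictly increasing in $w$. Put
\begin{gather*}
K(s)=\log(1+s)-t\log(1+s/t),\\
h_0(w)=s_0(w)+\log\{1+s_0(w)\},\qquad h_t(w)=s_t(w)+K(s_t(w)).
\end{gather*}
Differentiation gives $wh_0'(w)=s_0(w)$ and $wh_t'(w)=s_t(w)$. The limits for a sphere and for a $g$-prior will be
\[
\Phi(\lambda,\delta)=h_t(\lambda q(\delta))-\lambda,\qquad
\Psi(g,\delta)=(1-t)\log(1+g)-\log\left(1+\frac{g(1-t)}{1+\delta}\right).
\]

The slope of $\Phi(\lambda,\cdot)$ is $s=s_t(\lambda q(\delta))$. It solves $sq(s)=\lambda q(\delta)$, so it lies between $\lambda$ and $\delta$, and $\partial\Phi/\partial\lambda=q(\delta)/q(s)-1$. Hence $\Phi(\cdot,\delta)$ increases strictly from $0$ to its maximum $K(\delta)$ at $\lambda=\delta$, and then decreases strictly to $-\infty$. The function $\Psi(\cdot,\delta)$ behaves in the same way, with maximum $K(\delta)$ at $g=r\delta$, and the slope of $\Psi(g,\cdot)$ is $uq/(1-uq)$. We set
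\[
\widehat\Phi(\lambda,\delta)=\Phi(\max\{\lambda,\delta\},\delta),\qquad
\widehat\Psi(g,\delta)=\Psi(\max\{g,r\delta\},\delta).
\]
Both are nonincreasing in the first argument and are at most $K(\delta)$.

Three lemmas are needed. In the first two $\Pi$ may be any nonzero measure of mass at most one, $F_n=(2/n)\log B_{p0}$, and $\bar F_n(\rho)$ is the mean of $F_n$ over the sphere $|x|=\rho$. Evidence functions of such measures are defined as for priors.

\begin{lemma}\label{L1}
For any $n$ and $p$ the following statements hold on $|x|<1$.
\begin{enumerate}[i)]
\item $F_n$ is convex, $F_n(x)\le|x|^2/(1-|x|^2)$, and
\begin{equation}\label{tail}
\log L_\theta(x)\le\sqrt n\,|\theta||x|-(1-|x|^2)|\theta|^2/2 .
\end{equation}
\item If $\Pi$ is concentrated on $|\theta|^2\ge n\lambda$, the mean of $B_{p0}$ over a sphere $|x|=\rho$ is at most $\widehat U_\lambda$.
\item If $\Pi$ is concentrated on $|\theta|^2\le n\lambda$, then
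\begin{equation}\label{pde}
\Delta B_{p0}\le n\lambda\,\{x'\nabla B_{p0}+(n-1)B_{p0}\},
\end{equation}
with equality for $U_\lambda$, and
\begin{equation}\label{ric}
\rho\bar F_n'(\rho)/2\le s_{(p-1)/n}(\lambda\rho^2).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L2}\leavevmode
\begin{enumerate}[i)]
\item Every sequence $\Pi_n$ has a subsequence that either has an evidence function or satisfies $F_n\to-\infty$ uniformly on each ball $|x|\le\rho<1$.
\item Evidence functions are continuous. A continuous $f$ is the evidence function of $\Pi_n$ if and only if $F_n(\sqrt{q(\delta)}\,\omega)\to f(\delta)$ in probability for all rational $\delta\ge0$. In that case the $F_n$ are Lipschitz on each such ball, uniformly in $n$.
\end{enumerate}
\end{lemma}

For a spherical prior $F_n$ depends only on $|x|$. By ii), its evidence function is then the limit along \emph{every} sequence of sampling models with $\delta_{p0}\to\delta$.

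\begin{lemma}\label{L3}\leavevmode
\begin{enumerate}[i)]
\item Locally uniformly in $w\ge0$,
\[
\frac2n\log G(\sqrt{nw})\to h_0(w),\qquad
\frac2n\log{}_1F_1\!\left(\frac{n-1}2;\frac p2;\frac{nw}2\right)\to h_t(w).
\]
\item The evidence functions of $U_\lambda$, $B^T_{p0}$ and $Z_g$ are $\Phi(\lambda,\cdot)$, $\widehat\Phi(\lambda,\cdot)$ and $\Psi(g,\cdot)$, and $(2/n)\log\widehat U_\lambda\to\widehat\Phi(\lambda,\delta)$, $[P_\delta]$. A mixture of $g$-priors has evidence function $\widehat\Psi(g_0,\cdot)$ if the lower end of the support of $g$ tends to $g_0$ and every open interval in $(g_0,\infty)$ has mass $e^{-o(n)}$.
\item For $0<a<\lambda$ there are priors with finite support whose evidence function $\phi_{a,\lambda}$ has slope $\min\{s_t(\lambda q),s_0(aq)\}$. If $s_t(\lambda q)\le s_0(aq)$ at a point $\delta_1$, then $\phi_{a,\lambda}=\Phi(\lambda,\cdot)$ on $[0,\delta_1]$.
\end{enumerate}
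\end{lemma}

\begin{proof}
The three lemmas are proved in Appendix \ref{A}.
\end{proof}

\subsection{The attainable evidence functions}

To a function $f$ with slope $s$ we attach three functions of $\delta$,
\[
a_f=\frac{s^2}{(1+s)q},\qquad
\lambda_f=\frac{s(s+t)}{(1+s)q},\qquad
u_f=\frac{s}{(1+s)q},
\]
so that $s=s_0(a_fq)=s_t(\lambda_fq)=u_fq/(1-u_fq)$. Thus $\lambda_f(\delta)$ identifies the sphere whose evidence function has the same slope as $f$ at $\delta$. When $u_f<1$, $g_f=u_f/(1-u_f)$ identifies the $g$-prior with that property.

\begin{theorem}\label{T1}
Let $n/p\to r\in(1,\infty)$ and $f:[0,\infty)\to\mathbb R$.
\begin{enumerate}[i)]
\item $f$ is the evidence function of a sequence of priors if and only if it has a slope, $a_f$ is nondecreasing, and
\begin{equation}\label{main}
f(\delta)\le\widehat\Phi(\lambda_f(\delta),\delta)\qquad\text{for all }\delta\ge0 .
\end{equation}
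\item $f$ is the evidence function of a sequence of spherical priors if and only if it has a slope, $\lambda_f$ is nondecreasing, and $f(\delta)\le\Phi(\lambda_f(\delta),\delta)$ for all $\delta\ge0$.
\item $f$ is the evidence function of a sequence of mixtures of $g$-priors if and only if it has a slope, $u_f$ is nondecreasing and smaller than $1$, and $f(\delta)\le\Psi(g_f(\delta),\delta)$ for all $\delta\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof occupies Appendix \ref{B}.
\end{proof}

By i) in Lemma \ref{L2}, the only other limit along subsequences is the constant $-\infty$, which occurs for $g=n$.

The three classes are strictly nested. For $f=\Phi(\lambda,\cdot)$ with $\lambda>0$, the function $u_f=\lambda/(s+t)$ is strictly decreasing, so no mixture of $g$-priors has this limit. For $f=\phi_{a,\lambda}$ with $a$ so small that $s_0(a)\le s_t(\lambda t)$, the function $\lambda_f=a(1+t/s)$ is strictly decreasing, so no spherical prior has this limit. A lower bound for all priors therefore cannot be read off from the limits of the spherical ones.

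\subsection{The smallest inconsistency set}

We say that a Bayes factor has \emph{null rate at least} $c>0$ if $P_0\{(2/n)\log B_{p0}\le-c+\varepsilon\}\to1$ for every $\varepsilon>0$. It need not have an evidence function. Define $\lambda_c>0$ and $\delta^*=\delta^*(r,c)\in(0,\lambda_c)$ as the unique solutions of
\begin{equation}\label{star}
\Phi(\lambda_c,0)=-c,\qquad\Phi(\lambda_c,\delta^*)=0 .
\end{equation}
Likewise, let $g_c$ solve $\Psi(g_c,0)=-c$. For $g>0$ both $\Psi(g,\cdot)$ and $\widehat\Psi(g,\cdot)$ change sign at
\[
\delta^G(r,g)=\frac{g(1-1/r)}{(1+g)^{1-1/r}-1}-1,
\]
which is strictly increasing in $g$.

\begin{theorem}\label{T2}
Let $n/p\to r\in(1,\infty)$ and $c>0$.
\begin{enumerate}[i)]
\item For any sequence of priors with null rate at least $c$, any $\delta\ge0$ and any $\varepsilon>0$,
\[
P_\delta\left\{\frac2n\log B_{p0}\le\widehat\Phi(\lambda_c,\delta)+\varepsilon\right\}\to1 .
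\]
In particular $B_{p0}\to0$, $[P_\delta]$, whenever $\delta<\delta^*(r,c)$.
\item The prior truncated at $\lambda_c$ has null rate $c$ and attains this bound for all $\delta$ at once. Its Bayes factor tends to infinity in probability along every sequence of sampling models with $\delta_{p0}\to\delta>\delta^*(r,c)$.
\item For mixtures of $g$-priors the bound in i) holds with $\widehat\Psi(g_c,\delta)$ in place of $\widehat\Phi(\lambda_c,\delta)$, and some mixture attains it for all $\delta$. The best threshold for these mixtures is therefore $\delta^G(r,g_c)$, and
\[
\delta^G(r,g_c)>\delta^*(r,c).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is deferred to Appendix \ref{C}.
\end{proof}

The exceptional directions cannot be removed from the bound in i). Let $\Pi$ be a point mass at $\theta_0$, with $|\theta_0|^2=n\delta>0$. When sampling from $\theta_0$, part i) of Lemma \ref{L3} gives the limit $h_0(\delta^2/(1+\delta))-\delta=\log(1+\delta)$, which exceeds $K(\delta)$.

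\subsection{The usual Bayes factors}

By ii) in Lemma \ref{L3} and (\ref{Z}), the evidence functions of $B^B_{p0}$, $B^{IP}_{p0}$ and $B^{IPH}_{p0}$ are $\widehat\Psi(r-1,\cdot)$, $\widehat\Psi(r,\cdot)$ and $\Psi(2r,\cdot)$. Their thresholds are
\[
\delta^G(r,r-1)<\delta^G(r,r)<\delta^G(r,2r).
\]
By iii) in Theorem \ref{T2}, each is the smallest that a mixture of $g$-priors can have at the corresponding null rate. The order of the three inconsistency sets thus only reflects the order of the three null rates.

The last two thresholds agree with Theorem 2 of \citet{MST}. The first one corrects part v) of that theorem, which relies on an approximation that fails when $p/n$ does not vanish. For $r=2$ the threshold of $B^B_{p0}$ is $0.207$, whereas their formula gives $1.058$.

The evidence function of $B^L_{p0}$ is $K$, which is positive for all $\delta>0$. Under $M_0$ the values $g\le1$ contribute a term with mean at most $1/(2n)$, because $Z_g$ has null mean one, and the values $g>1$ contribute an exponentially small term. So in the present regime $B^L_{p0}$ is consistent under both models, in line with \citet{BGM}, and its convergence under the null is subexponential, as Theorem \ref{T2} requires. (The argument of \citet{MST} for its inconsistency under $M_0$ takes $1-\cB$ to be of order $n^{-2}$, but that statistic has a beta distribution with mean $p/(n-1)$.)

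The intrinsic Bayes factor has threshold $\delta^{IP}(r)=\delta^G(r,r)$ and null rate
\[
c^{IP}(r)=\log r-(1-1/r)\log(1+r).
\]
The next result measures what is gained by leaving the mixtures of $g$-priors.

\begin{corollary}\label{C1}\leavevmode
\begin{enumerate}[i)]
\item The ratio $\delta^{IP}(r)/\delta^*(r,c^{IP}(r))$ exceeds $1$ for every $r>1$. It tends to $1$ as $r\to1$ and to $4$ as $r\to\infty$.
\item For fixed $r$ and $c\to\infty$,
\[
\delta^G(r,g_c)\sim e^{c},\qquad\delta^*(r,c)\sim\frac{r}{r-1}\,\frac c{\log c}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The computations are in Appendix \ref{C}.
\end{proof}

Table \ref{tab} lists some rounded solutions of (\ref{star}).

\begin{table}[h]
\centering
\begin{tabular}{rcccc}
\toprule
$r$ & $c=c^{IP}(r)$ & $\lambda_c$ & $\delta^{IP}(r)$ & $\delta^*(r,c)$\\
\midrule
2 & 0.144 & 0.805 & 0.366 & 0.331\\
5 & 0.176 & 0.531 & 0.253 & 0.202\\
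10 & 0.144 & 0.356 & 0.176 & 0.129\\
100 & 0.036 & 0.068 & 0.037 & 0.023\\
\bottomrule
\end{tabular}
\caption{The threshold of $B^{IP}_{p0}$ and the smallest threshold at the same null rate.}\label{tab}
\end{table}

\section{A bound for finite sample size}\label{S5}

Inequality (\ref{pde}) also yields an extremal property of the spheres that involves no limit. If a prior gives as much evidence for a true $M_0$ as $U_\lambda$ does, then under $P_\delta$ it is unlikely to give much more evidence for $M_p$ than $\widehat U_\lambda$.

\begin{theorem}\label{T3}
For any $1\le p\le n-2$, any prior, any $\delta\ge0$ and any $\lambda,k,m>0$,
\[
P_\delta\{B_{p0}>m(k+1)\widehat U_\lambda\}\le P_0\{B_{p0}>kU_\lambda\}+\frac2m .
\]
Further, $\widehat U_\lambda=U_\lambda$ wherever $U_\lambda<1$.
\end{theorem}

\begin{proof}
The argument is given in Appendix \ref{D}.
\end{proof}

Taking $k$ and $m$ large gives the following consequence. It also covers bounded $p$, the range $p=O(n^b)$ with $b<1$, and alternatives that approach the null.

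\begin{corollary}
Let $p\le n-2$, $\lambda$ and $\delta$ depend on $n$ in any way. If $B_{p0}/U_\lambda$ is bounded in probability under $M_0$ and $U_\lambda\to0$, $[P_\delta]$, then $B_{p0}\to0$, $[P_\delta]$.
\end{corollary}

\section{Conclusion}\label{S6}

For $n/p\to r\in(1,\infty)$ the exponential behavior of an invariant Bayes factor, outside a vanishing fraction of directions, is restricted by one monotonicity condition and one inequality, and by nothing else. In particular, exponential evidence for a true null forces an inconsistency set. Such sets are therefore best compared at equal null rates, and at rate $c$ the smallest threshold is $\delta^*(r,c)$.

In this comparison $B^{IP}_{p0}$ cannot be improved by any mixture of $g$-priors, and neither can $B^B_{p0}$. The limit $\delta^{IP}(r)\to1/\log2-1\approx0.4427$ as $r\to1$, which \citet{MST} use to support their recommendation, cannot be lowered by any invariant prior with the same null rate. For each fixed $r$, however, the prior truncated at $\lambda_c$ with $c=c^{IP}(r)$ has the same null rate, an evidence function at least as large everywhere, and a strictly smaller inconsistency set.

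We have not studied the behavior exactly at the threshold, priors outside the invariant class, or posterior consistency over all $2^p$ submodels.

\appendix

\section{Proof of Lemmas \ref{L1}, \ref{L2} and \ref{L3}}\label{A}

\subsection*{Lemma \ref{L1}}

\begin{enumerate}[i)]
\item By (\ref{BF}), $B_{p0}$ is the Laplace transform of a positive measure, so $F_n$ is convex. The variable $\xi$ is a $1$-Lipschitz function of a standard normal vector and $\E\xi\le\sqrt n$. Gaussian concentration gives $\log G(v)\le\sqrt n|v|+v^2/2$, and (\ref{tail}) follows. Maximizing over $|\theta|$ gives the bound on $F_n$.

\item The mean of $L_\theta$ over $|x|=\rho$ depends on $\theta$ only through $|\theta|$, and so it equals $U_{|\theta|^2/n}$.

\item Integrating the derivative of $\xi^{n-1}e^{-\xi^2/2+v\xi}$ over $\xi>0$ gives $G''(v)=vG'(v)+(n-1)G(v)$. Hence
\[
\Delta L_\theta=|\theta|^2\{x'\nabla L_\theta+(n-1)L_\theta\},
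\]
and the term in braces is positive because $G''>0$. Integration with respect to $\Pi$ proves (\ref{pde}), with equality if $|\theta|^2=n\lambda$ on the support.

For $W=\log B_{p0}$, inequality (\ref{pde}) reads
\[
\Delta W+|\nabla W|^2\le n\lambda(x'\nabla W+n-1).
\]
Let $\bar W(\rho)$ be the mean of $W$ over $|x|=\rho$. The mean of $\Delta W$ is $\bar W''+(p-1)\bar W'/\rho$, and by Jensen's inequality the mean of $|\nabla W|^2$ is at least $(\bar W')^2$. The function $\rho\mapsto\E W(\rho\omega)$ is convex and even, so $\bar W''\ge0$ and $\bar W'\ge0$. Therefore
\[
(p-1)\bar W'/\rho+(\bar W')^2\le n\lambda(\rho\bar W'+n).
\]
With $s=\rho\bar W'/n=\rho\bar F_n'/2$ this is $s\{s+(p-1)/n\}\le\lambda\rho^2(1+s)$, which is (\ref{ric}).
\end{enumerate}

\subsection*{Lemma \ref{L2}}

Fix $\rho<\rho_1<1$. By Lemma \ref{L1}, $F_n\le C$ on $|x|\le\rho_1$ for a constant $C>0$ free of $n$. Convexity gives $F_n(x)\le(1-\rho/\rho_1)F_n(0)+C$ on $|x|\le\rho$. Thus $F_n\to-\infty$ uniformly there along any subsequence with $F_n(0)\to-\infty$.

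If there is no such subsequence, $F_n(0)$ is bounded. Then $F_n(x)\ge2F_n(0)-F_n(-x)$ shows that $|F_n|\le C_1$ on $|x|\le\rho_1$. A convex function with this bound has Lipschitz constant at most $2C_1/(\rho_1-\rho)$ on $|x|\le\rho$, in any dimension. By the Poincar\'e inequality on the sphere, the variance of $F_n(\rho\omega)$ is $O(1/p)$. Together with (\ref{q}), this shows that both $F_n(\sqrt{q(\delta)}\,\omega)$ and, under $P_\delta$, $F_n(x)$ differ from $\bar F_n(\sqrt{q(\delta)})$ by terms that tend to zero in probability.

The functions $\bar F_n$ are locally bounded and locally Lipschitz, uniformly in $n$. The Arzel\`a--Ascoli theorem gives i). Either of the two conditions in ii) forces $F_n(0)$ to be bounded, and then each is equivalent to $\bar F_n(\sqrt{q(\cdot)})\to f$ locally uniformly. This gives ii).

\subsection*{Lemma \ref{L3}}

\begin{enumerate}[i)]
\item Laplace's method with $\xi=\sqrt n\,y$ gives the limit $\max_{y>0}\{2y\sqrt w-y^2+1+\log y^2\}$. The maximum is at $y^2=1+s_0(w)$ and equals $h_0(w)$.

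The Kummer function is $\E\,G(\sqrt{nw}\,T)$, where $T$ is a coordinate of $\omega$. The density of $T$ is proportional to $(1-T^2)^{(p-3)/2}$, so
\begin{equation}\label{cap}
\Pr(T\ge\sqrt\kappa)=(1-\kappa)^{p/2}e^{o(n)},\qquad0\le\kappa<1 .
\end{equation}
The function $G$ is increasing and $G(0)=1$. Hence, for any grid $0=\kappa_0<\dots<\kappa_l=1$,
\begin{equation}\label{grid}
\max_{i<l}G(\sqrt{nw\kappa_i})\Pr(T\ge\sqrt{\kappa_i})
\le\E\,G(\sqrt{nw}\,T)
\le1+\sum_{i<l}G(\sqrt{nw\kappa_{i+1}})\Pr(T\ge\sqrt{\kappa_i}).
\end{equation}
Refining the grid, the required limit is the maximum over $\kappa\in[0,1)$ of
\[
R_w(\kappa)=h_0(\kappa w)+t\log(1-\kappa).
\]
This function is concave, because $h_0'=1+1/s_0$ is decreasing. For $w>0$ let $s=s_t(w)$ and $\kappa^*=s/(s+t)$. Then $s_0(\kappa^*w)=s$, so $R_w'(\kappa^*)=s/\kappa^*-t/(1-\kappa^*)=0$ and $R_w(\kappa^*)=h_t(w)$. The case $w=0$ is trivial. Both convergences are locally uniform, since the functions are increasing in $w$ and the limits are continuous.

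\item By i), (\ref{Z}), (\ref{U}) and (\ref{q}), the limits for $U_\lambda$ and $Z_g$ hold uniformly for bounded $\lambda$ and $g$. Large values of $\lambda$ are negligible by (\ref{tail}), and large values of $g$ by $Z_g\le(1+g)^{-p/2}\cB^{-(n-1)/2}$. This gives the limit for $\widehat U_\lambda$ and the upper bounds for the mixtures. The lower bounds follow by restricting the integrals to a short interval next to the maximizer.

\item Let $k=a/\lambda$. Give equal mass to $\lceil(1-k)^{-p/2}\rceil$ points drawn independently and uniformly from the sphere $|\theta|^2=n\lambda$. Their cosines with an independent $\omega$ are independent copies of $T$. The number of cosines that are at least $\sqrt\kappa$ is binomial, and by (\ref{cap}) its mean tends to infinity if $\kappa<k$ and to zero if $\kappa>k$. So, with probability tending to one, the corresponding proportion is within a factor $2$ of (\ref{cap}) in the first case and is zero in the second.

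Apply (\ref{grid}) to the empirical distribution of the cosines, with grids that avoid $k$. For each $\delta$ we obtain
\[
F_n(\sqrt{q(\delta)}\,\omega)\to\phi_{a,\lambda}(\delta)=\max_{0\le\kappa\le k}R_{\lambda q(\delta)}(\kappa)-\lambda
\]
in probability, jointly in the points and in $\omega$. Enumerate the nonnegative rationals as $\delta^{(j)}$. The variable
\[
\sum_j2^{-j}\,\E_\omega\min\left\{1,\left|F_n\big(q(\delta^{(j)})^{1/2}\omega\big)-\phi_{a,\lambda}(\delta^{(j)})\right|\right\}
\]
depends only on the points, and its mean tends to zero. For each $n$ fix points at which it does not exceed its mean. By ii) in Lemma \ref{L2}, these priors have evidence function $\phi_{a,\lambda}$.

Finally, $s_0(\kappa^*\lambda q)=s_t(\lambda q)$, so $\kappa^*\le k$ if and only if $s_t(\lambda q)\le s_0(aq)$. As $\kappa^*$ increases with $\delta$, this holds on an initial interval, possibly empty, on which $\phi_{a,\lambda}=\Phi(\lambda,\cdot)$. Beyond it $\phi_{a,\lambda}=h_0(aq)+t\log(1-k)-\lambda$, whose slope is $s_0(aq)$.
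\end{enumerate}

\section{Proof of Theorem \ref{T1}}\label{B}

\subsection*{Necessity}

The following argument serves for all three parts. Let $h(w)$ be $h_0(w)$, $h_t(w)$ or $-\log(1-w)$, so that $wh'(w)$ is continuous, strictly increasing and zero at the origin. Let $H_n$ be positive functions with $(2/n)\log H_n\to h$ locally uniformly. Let $\mu_n$ be measures on $[0,\infty)$, or on $[0,1]$ in the third case, such that
\begin{equation}\label{rep}
\frac2n\log\int H_n(vq(\delta))\,\mu_n(dv)\to f(\delta)\qquad\text{for all }\delta\ge0 .
\end{equation}
Suppose that for each $\delta_0$ the probabilities $\nu_n(dv)\propto H_n(vq(\delta_0))\mu_n(dv)$ are tight. Choose a point $v_0=v(\delta_0)$ in the support of one of their weak limit points.

The ratio of the integrals in (\ref{rep}) at $\delta$ and at $\delta_0$ is the $\nu_n$-mean of $H_n(vq(\delta))/H_n(vq(\delta_0))$. Along a subsequence, each neighborhood of $v_0$ has $\nu_n$-mass bounded away from zero. Restricting the mean to shrinking neighborhoods gives
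\[
f(\delta)-f(\delta_0)\ge h(v_0q(\delta))-h(v_0q(\delta_0))\qquad\text{for all }\delta\ge0 .
\]
Take $\delta_0<\delta_1$ and write $q_i=q(\delta_i)$ and $v_i=v(\delta_i)$. Using the last inequality at both points,
\begin{equation}\label{sand}
h(v_0q_1)-h(v_0q_0)\le f(\delta_1)-f(\delta_0)\le h(v_1q_1)-h(v_1q_0).
\end{equation}
The difference $h(vq_1)-h(vq_0)=\int_{q_0}^{q_1}vq\,h'(vq)\,d\log q$ is strictly increasing in $v$, and so $v(\cdot)$ is nondecreasing. By (\ref{sand}), $f$ is locally Lipschitz, and its derivative with respect to $\log q$ is $vq\,h'(vq)$ at every continuity point of $v(\cdot)$. Hence $f$ has a slope. The right-continuous version of $v(\cdot)$ is $a_f$, $\lambda_f$ or $u_f$, according to the choice of $h$, and this function is nondecreasing.

\begin{enumerate}[i)]
\item Let $f$ be the evidence function of $\Pi_n$. By ii) in Lemma \ref{L2}, $F_n(\pm\sqrt{q(\delta)}\,\omega)\to f(\delta)$ in probability for both signs. Selecting outcomes as in the proof of iii) in Lemma \ref{L3}, we find unit vectors $\omega_n$ along which this convergence holds for all rational $\delta$. By the Lipschitz property it holds for all $\delta$.

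Put $H_n(w)=\{G(\sqrt{nw})+G(-\sqrt{nw})\}/2$. It lies between $G(\sqrt{nw})/2$ and $G(\sqrt{nw})$, so $h=h_0$. Let $\mu_n$ be the image of $e^{-|\theta|^2/2}\Pi_n(d\theta)$ under $v=(\theta'\omega_n)^2/n$. The integral in (\ref{rep}) is the average of the two values $B_{p0}(\pm\sqrt{q(\delta)}\,\omega_n)$, so (\ref{rep}) holds. Since $v\le|\theta|^2/n$, bound (\ref{tail}) shows that $\nu_n(v>C)\to0$ for large $C$. Thus $f$ has a slope $s$, and $a_f$ is nondecreasing.

To prove (\ref{main}), take $\lambda\ge0$ and write $B_{p0}=B_1+B_2$, where $B_1$ is the contribution of $|\theta|^2<n\lambda$. By Lemma \ref{L2}, along a subsequence each part has an evidence function, $f_1$ or $f_2$, if we allow the constant $-\infty$. Then $f=\max\{f_1,f_2\}$. Part ii) of Lemma \ref{L1}, Markov's inequality given $|x|$, and part ii) of Lemma \ref{L3} yield
\begin{equation}\label{f2}
f_2\le\widehat\Phi(\lambda,\cdot).
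\end{equation}
For $\lambda=0$ this proves (\ref{main}) at the points where $\lambda_f=0$.

Suppose that (\ref{main}) fails at a point $\delta_0$ with $\lambda_f(\delta_0)>0$. By continuity there is a $\lambda<\lambda_f(\delta_0)$ such that $f>\widehat\Phi(\lambda,\cdot)$ on an interval $[\delta_0,\delta_1]$ with $\delta_1>\delta_0$. Split the prior at this $\lambda$. By (\ref{f2}), $f=f_1$ on that interval. Integrating (\ref{ric}) for $B_1$ and passing to the limit, we get
\[
f(\delta)-f(\delta_0)\le\int_{\delta_0}^{\delta}s_t(\lambda q)\,d\log q,\qquad\delta_0\le\delta\le\delta_1 .
\]
Right-continuity gives $s(\delta_0)\le s_t(\lambda q(\delta_0))$, that is, $\lambda_f(\delta_0)\le\lambda$. This contradiction proves (\ref{main}).

\item Let $\pi_n$ be the prior distribution of $v=|\theta|^2/n$. By (\ref{U}), relation (\ref{rep}) holds with the Kummer function of Lemma \ref{L3} as $H_n$ and with $\mu_n(dv)=e^{-nv/2}\pi_n(dv)$. Tightness again follows from (\ref{tail}). So $f$ has a slope and $\lambda_f$ is nondecreasing.

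Along the chosen subsequence, each neighborhood of $v(\delta_0)$ carries a share of the integral that is bounded away from zero, and its $\pi_n$-mass is at most one. Hence $f(\delta_0)\le\Phi(v(\delta_0),\delta_0)$. Taking limits from the right replaces $v(\delta_0)$ by $\lambda_f(\delta_0)$.

\item Let $\pi_n$ be the prior distribution of $v=g/(1+g)$. By (\ref{Z}), relation (\ref{rep}) holds with $H_n(w)=(1-w)^{-(n-1)/2}$ and $\mu_n(dv)=(1-v)^{p/2}\pi_n(dv)$. Tightness is automatic on $[0,1]$. As in ii),
\[
f(\delta_0)\le t\log(1-v_0)-\log(1-v_0q(\delta_0)).
\]
Since $f$ is finite, $v(\cdot)<1$ everywhere, and by monotonicity $u_f<1$. The right side is $\Psi(v_0/(1-v_0),\delta_0)$, and limits from the right complete the argument.
\end{enumerate}

\subsection*{Sufficiency}

It is enough to find, for each $\delta_0$, an evidence function $\phi$ of the required class such that
\begin{equation}\label{touch}
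\phi-f\ \text{ attains its maximum $J$ at }\delta_0,\quad\text{and}\quad J\ge0 .
\end{equation}
Indeed, multiplying the corresponding priors by $e^{-nJ/2}$ gives measures of mass at most one whose evidence function $\phi-J$ is at most $f$ and equals $f$ at $\delta_0$. Let $\Pi_n^{(j)}$ be these measures for the $j$th nonnegative rational $\delta^{(j)}$, and put
\[
\Pi_n=\frac1{l_n}\sum_{j\le l_n}\Pi_n^{(j)}.
\]
Here $l_n\le n$ tends to infinity so slowly that the convergence in ii) of Lemma \ref{L2} holds simultaneously for the first $l_n$ measures at the first $l_n$ rationals. The logarithm of an average of $l_n$ terms is within $\log l_n$ of that of the largest term. So $\Pi_n$ has limit $f$ at every rational, and its evidence function is $f$. Assign any missing mass to the $g$-prior with $g=n$. This prior belongs to all three classes and does not change the limit, because $(2/n)\log Z_n\to-\infty$.

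For part ii) take $\phi=\Phi(\lambda_f(\delta_0),\cdot)$, and for part iii) take $\phi=\Psi(g_f(\delta_0),\cdot)$. By the assumed monotonicity, the slope of $\phi$ is at least that of $f$ before $\delta_0$ and at most that of $f$ after $\delta_0$. The assumed inequality says that $J\ge0$. Thus (\ref{touch}) holds.

For part i) note that (\ref{main}) implies $f\le K$, and put $a=a_f(\delta_0)$. If $a=0$, the nondecreasing function $f$ equals $f(0)\le K(0)=0$ on $[0,\delta_0]$. Then (\ref{touch}) holds with $\phi=0$, the evidence function of a point mass at $\theta=0$.

Now let $a>0$. The slope $s=s_0(a_fq)$ is nondecreasing and right-continuous, so $\lambda_f$ is upper semicontinuous. Let $\lambda$ be its maximum on $[0,\delta_0]$, attained at $\delta_1$. Then $\lambda\ge\lambda_f(\delta_0)>a$, and we take $\phi=\phi_{a,\lambda}$ from Lemma \ref{L3}. On $[0,\delta_0]$ we have $s\le\min\{s_t(\lambda q),s_0(aq)\}$, and on $[\delta_0,\infty)$ we have $s\ge s_0(aq)$. Hence $\phi-f$ attains its maximum at $\delta_0$.

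It remains to find one point where $\phi\ge f$. At $\delta_1$ we have $s_t(\lambda q)=s\le s_0(aq)$, so $\phi=\Phi(\lambda,\cdot)$ on $[0,\delta_1]$. If $\delta_1\le\lambda$, then (\ref{main}) gives $f(\delta_1)\le\Phi(\lambda,\delta_1)=\phi(\delta_1)$. If $\delta_1>\lambda$, then $f(\lambda)\le K(\lambda)=\Phi(\lambda,\lambda)=\phi(\lambda)$. In both cases $J\ge0$, and the theorem is proved.

\section{Proof of Theorem \ref{T2} and Corollary \ref{C1}}\label{C}

\subsection*{Theorem \ref{T2}}

\begin{enumerate}[i)]
\item By i) in Lemma \ref{L2} it suffices to show that an evidence function with $f(0)\le-c$ satisfies $f\le\widehat\Phi(\lambda_c,\cdot)$. For $\delta\ge\lambda_c$ this is the bound $f\le K$.

Suppose that $f(\delta_1)>\Phi(\lambda_c,\delta_1)$ for some $\delta_1<\lambda_c$. Since $f(0)\le\Phi(\lambda_c,0)$, there is a last point $\delta_0<\delta_1$ at which the two functions agree. On $(\delta_0,\delta_1]$, inequality (\ref{main}) gives $\widehat\Phi(\lambda_f(\delta),\delta)>\widehat\Phi(\lambda_c,\delta)$, and hence $\lambda_f(\delta)<\lambda_c$. So the slope of $f$ is smaller than that of $\Phi(\lambda_c,\cdot)$ on this interval, which contradicts the choice of $\delta_1$. The last assertion follows because $\widehat\Phi(\lambda_c,\delta)<0$ for $\delta<\delta^*$.

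\item This follows from ii) in Lemma \ref{L3} and the remark after Lemma \ref{L2}, since $\widehat\Phi(\lambda_c,\delta)>0$ for $\delta>\delta^*$.

\item Repeat the proof of i) with $\Psi$, $g_f$ and $g_c$ in place of $\Phi$, $\lambda_f$ and $\lambda_c$. The bound $f\le K$ now covers $\delta\ge g_c/r$, and the inequality in iii) of Theorem \ref{T1} replaces (\ref{main}). By ii) in Lemma \ref{L3}, the bound is attained by any fixed mixing density that is positive exactly on $(g_c,\infty)$.

Applying i) to $f=\Psi(g_c,\cdot)$ gives $\delta^G(r,g_c)\ge\delta^*$. If equality held, $f$ and $\Phi(\lambda_c,\cdot)$ would agree at $0$ and at $\delta^*$. Since $\Phi(\cdot,\delta^*)$ is strictly decreasing beyond $\delta^*$, inequality (\ref{main}) would give $\lambda_f(\delta^*)\le\lambda_c$. But $\lambda_f=(s+t)g_c/(1+g_c)$ is strictly increasing. The slope of $f$ would then be strictly smaller than that of $\Phi(\lambda_c,\cdot)$ on $[0,\delta^*)$, and the two functions could not agree at both ends.
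\end{enumerate}

\subsection*{Corollary \ref{C1}}

Let $s=s_t(\lambda q(\delta))$. From $sq(s)=\lambda q(\delta)$ and $q(s)=1-(1-t)/(1+s)$ we obtain $t\lambda\le s\le\lambda/t$ and
\begin{equation}\label{alt}
\Phi(\lambda,\delta)=K(s)+(1-t)\left(\frac s{1+s}-\frac\lambda{1+\delta}\right).
\end{equation}
In the limits below the roots of (\ref{star}) converge, because the functions converge locally uniformly and the limiting equations are strictly monotone.

\begin{enumerate}[i)]
\item The strict inequality is iii) in Theorem \ref{T2} with $g_c=r$. Write $c=c^{IP}(r)$.

As $r\to1$ we have $s\to\lambda$ and $K(s)/(1-t)\to\log(1+\lambda)-\lambda/(1+\lambda)$. By (\ref{alt}),
\[
\frac{\Phi(\lambda,\delta)}{1-t}\to\log(1+\lambda)-\frac\lambda{1+\delta},
\qquad\text{while}\qquad\frac c{1-t}\to1-\log2 .
\]
Hence $\lambda_c\to1$ and $\delta^*\to1/\log2-1$, which is also the limit of $\delta^{IP}(r)$.

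As $r\to\infty$, both $c$ and $\delta^{IP}(r)$ are asymptotic to $(\log r)/r$, so $c\to0$ and $t/c\to0$. Put $\lambda=cv$ and $\delta=cw$ with $v$ and $w$ bounded. Then $s=O(c)$, the equation for $s$ gives $s/c\to\sqrt{vw}$, and $t\log(1+s/t)=o(c)$. Therefore
\[
\Phi(cv,cw)/c\to2\sqrt{vw}-v .
\]
It follows that $\lambda_c/c\to1$ and $\delta^*/c\to1/4$.

\item As $c\to\infty$ we have $g_c\to\infty$, and both $e^c$ and $\delta^G(r,g_c)$ are asymptotic to $(1-t)g_c^{\,t}$. By (\ref{alt}),
\[
\Phi(\lambda,\delta)=(1-t)\{\log\lambda-\lambda/(1+\delta)\}+O(1)
\]
as $\lambda\to\infty$, uniformly in $\delta$. Hence $\lambda_c\sim c/(1-t)$ and $\delta^*\sim\lambda_c/\log\lambda_c$.
\end{enumerate}

\section{Proof of Theorem \ref{T3}}\label{D}

Write $B_{p0}=B_1+B_2$, where $B_1$ is the contribution of $|\theta|^2<n\lambda$. By ii) in Lemma \ref{L1} and Markov's inequality given $|x|$,
\begin{equation}\label{outer}
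P_\delta\{B_2>m\widehat U_\lambda\}\le1/m .
\end{equation}

For $B_1$ we divide by a positive solution of (\ref{pde}) with equality, as in Doob's $h$-transform. Let $V=B_1/U_\lambda$ and $Q=e^{-n\lambda|x|^2/2}U_\lambda^2$. By iii) in Lemma \ref{L1},
\[
\operatorname{div}(Q\nabla V)=e^{-n\lambda|x|^2/2}
\left\{U_\lambda(\Delta B_1-n\lambda x'\nabla B_1)-B_1(\Delta U_\lambda-n\lambda x'\nabla U_\lambda)\right\}\le0 .
\]
For any smooth, concave and nondecreasing function $\eta$ it follows that
\[
\operatorname{div}(Q\nabla\eta(V))=\eta'(V)\operatorname{div}(Q\nabla V)+\eta''(V)\,Q\,|\nabla V|^2\le0 .
\]
The weight $Q$ depends only on $|x|$. The divergence theorem on the ball of radius $\rho$ then shows that the mean of $\eta(V)$ over $|x|=\rho$ is nonincreasing in $\rho$. By uniform approximation the same is true for $\eta(v)=\min\{1,v/(mk)\}$. Since $|x|$ is stochastically larger under $P_\delta$ than under $P_0$,
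\[
P_\delta\{V>mk\}\le\E_\delta\,\eta(V)\le\E_0\,\eta(V)\le P_0\{V>k\}+\frac1m
\le P_0\{B_{p0}>kU_\lambda\}+\frac1m .
\]
Together with (\ref{outer}) and $U_\lambda\le\widehat U_\lambda$, this proves the inequality.

For the last assertion, which is trivial at $x=0$, put $v=n\lambda/2$ and write (\ref{U}) as $e^{-v}\sum_jb_jv^j/j!$. Here $b_0=1$, and the ratio $b_{j+1}/b_j=|x|^2(n-1+2j)/(p+2j)$ decreases to $|x|^2<1$. The derivative with respect to $v$ is
\[
e^{-v}\sum_j(b_{j+1}-b_j)\,v^j/j! .
\]
The coefficients of this series are nonnegative for $j<j_0$ and negative for $j\ge j_0$, for some $j_0\ge0$. The series divided by $v^{j_0}$ is thus decreasing, so once the derivative is negative it stays negative. If $U_\lambda<1=U_0$, the derivative is negative somewhere before $\lambda$, and therefore $\widehat U_\lambda=U_\lambda$.

\end{document}
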